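# The Capacitated Arc Routing Problem: A Matching Bound on All the Cutsets at Once

Claude

*Autonomous unpublished manuscript*

The matching bounds for the Capacitated Arc Routing Problem (CARP) correct the parity of the degrees while forcing enough vehicles across one edge cutset. We ask whether this can be done for all the cutsets at the same time, that is, whether the one-index relaxation with even degrees can be solved in integers. We give a randomized algorithm that does so in time $4^{\kappa}N^{O(K_0)}C^{O(1)}$. Here $N$ is the input length, $K_0$ is the total load divided by the capacity and rounded up, $\kappa$ is the number of components of the required graph, and $C$ bounds the traversing costs. A deterministic version applies to planar graphs in which every vertex meets a required edge. Under the randomized Exponential Time Hypothesis, the exponent cannot be reduced to $o(K_0)$. Finally, suppose that $K_0$ is unrestricted and that only the successive cutsets of the classical bound LB2 are imposed. Then LB2 always recovers at least half of the resulting deadheading cost and, unless P = NP, no polynomial-time lower bound guarantees a larger constant fraction.

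## INTRODUCTION

In the Capacitated Arc Routing Problem (CARP) of Golden and Wong [9], vehicles of capacity $Q$ leave a depot, service the loaded edges of a graph, and return, at minimum total cost. The edges that they travel form a graph with two evident properties. Its degrees are even, and each cutset is crossed at least twice by every vehicle needed beyond it.

Many lower bounds rest on these two properties. Golden and Wong [9] and Pearn [16] combined a matching with the cutset around the depot. Zaw Win [22] introduced a sequence of cutsets moving away from the depot. Benavent, Campos, Corberán, and Mota [4] merged both ideas in their bound LB2, and further bounds of this kind are due to Amberg and Voß [1] and Wøhlk [21]. In LB2, each matching sees only one cutset, and the earlier cutsets are charged at the price of their cheapest edges. The linear program of Belenguer and Benavent [3] sees all the cutsets, but it allows fractional numbers of edges.

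This raises the question of whether the matching itself can be made to see every cutset. We denote by LBA the cost of the cheapest graph having both properties. It is the best bound that these properties can give, and it is the integer version, with even degrees, of the one-index formulation (see [3, 5]). For one vehicle it is the Rural Postman Problem. Gutin, Wahlström, and Yeo [10] solved that problem by a randomized algorithm whose running time, for polynomially bounded costs, is exponential only in the number of components of the required graph. We know of no earlier polynomial algorithm for LBA, even with two vehicles, a connected required graph, and small costs. The CARP itself is NP-hard in that case, since it contains the Partition problem.

We show that LBA can be computed for any fixed number of vehicles, with a randomized algorithm that is polynomial for a connected required graph and polynomially bounded costs. The ingredients are those of LB2: successive cutsets and matchings. Instead of choosing one sequence of cutsets, we add, with alternating signs, the contributions of all the sequences. Every graph that violates some cutset condition then cancels out.

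Section 1 contains the notation, and Section 2 describes the existing bounds and the origin of our techniques. In Section 3 we define LBA and a weaker bound LBW, which imposes only the cutsets of Zaw Win, and we compare both with LB2. The algorithm is presented in Section 4. In Section 5 we show, under standard complexity assumptions, that its exponent has the right order and that the guarantee of LB2 with respect to LBW cannot be improved in polynomial time.

## 1. PROBLEM DEFINITION AND NOTATION

Let $G=(V,E)$ be a connected undirected graph, possibly with loops and parallel edges, whose vertex 1 is the depot. Each edge has an integer load $q_e$, $0\le q_e\le Q$, and an integer traversing cost $c_e\ge0$. The edges with positive load are called *required*; they also have a servicing cost. A solution is a set of closed walks through the depot that service each required edge once, no walk servicing a load greater than $Q$. The minimum cost of a solution is denoted by OPT. The number of vehicles is free, so our lower bounds also hold when it is fixed.

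As in [4], $G_R=(V_R,E_R)$ is the graph formed by the required edges, their endpoints, and the depot. We assume $E_R\ne\emptyset$. The degree of $i$ in $G_R$ is $d(i)$, a loop counting twice. The total servicing cost is $C_T$, the total load is $Q_T$, and $K_0=\lceil Q_T/Q\rceil$. The cost of a shortest path from $i$ to $j$ is $s_{ij}$. The *deadheading* part of a cost, or of a bound, is its excess over $C_T$.

We write $\kappa$ for the number of components of $G_R$, $N$ for the length of the input in binary, and $C=1+\max_e c_e$.

For $S\subseteq V-\{1\}$, let $q(S)$ be the load of the edges with at least one endpoint in $S$, and let $k(S)=\lceil q(S)/Q\rceil$. The required edges with exactly one endpoint in $S$ form the set $\delta_R(S)$. For a family $X$ of additional edges, called *artificial*, $\delta_X(S)$ is defined in the same way. We call $X$ a *parity correction* if all the degrees of $G_R+X$ are even. The *cutset condition* for $S$ is

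$$|\delta_R(S)|+|\delta_X(S)|\ \ge\ 2k(S). \tag{1}$$

If $X$ is a parity correction, the left-hand side of (1) is even.

## 2. EXISTING LOWER BOUNDS

We describe LB2 in a form convenient for our proofs. In [4] it is shown to dominate the bound LB1 of that paper and the matching bounds of [9, 16, 22].

Let $U_0=\{1\}$, and let $U_{j+1}$ consist of $U_j$ and its neighbors. While $U_j\ne V$, let $\mathcal W_j$ be the family of vertex sets of the components of $G-U_j$. Let $\mathcal W$ be the union of these families. The cutsets of the members of $\mathcal W$ are pairwise disjoint. For $W\in\mathcal W_j$, put

$$r(W)=\max\{0,\ 2k(W)-|\delta_R(W)|\}.$$

Let $\bar c(W)$ be the least cost of an edge leaving $W$, and let $o(W)$ be the number of vertices $i\in W$ with $d(i)$ odd. Let $m(i)$ be the distance from $i\in W$ to $U_j$.

Give each $i\in W$ a set of $d(i)$ *copies*. A *plan* declares some copies to be *exits* and arranges the others in pairs. An exit at $i$ costs $m(i)$, and a pair of copies of $i$ and $i'$ costs $s_{ii'}$.

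Order $W$ by nondecreasing $m(i)$. The vertices of the shortest initial segment having at least $r(W)$ copies are *near*, and the others are *far*. A plan is *reduced* if

* its number of exits lies between $r(W)$ and $\max\{r(W),o(W)\}$, and
* the copies of each far vertex are paired among themselves, except for one copy when the degree is odd.

The matching problem solved for $W$ in [4] computes the least cost $\mu(W)$ of a reduced plan, and

$$\mathrm{LB2}=C_T+\max_j\Big\{\sum_{p<j}\ \sum_{W\in\mathcal W_p}r(W)\bar c(W)+\sum_{W\in\mathcal W_j}\mu(W)\Big\}. \tag{2}$$

The basic linear program of [3] has a variable $x_e\ge0$ for the number of artificial copies of each edge. It imposes (1) for every $S$, and it requires $x$ to have sum at least 1 on each cutset with $|\delta_R(S)|$ odd. We denote its value, including $C_T$, by LP. The additional disjoint path inequalities of [3], and the bounds LB3 and LB4 of [4], are not considered here.

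Several of our techniques come from other work. Evaluating matching polynomials at random points goes back to Lovász [13], and it is combined with cancellation in [10]. Dynamic programming over nested cuts, in which the edges of the sparsely crossed cuts are guessed, is used by Nägele and Zenklusen [15] for spanning trees. The pairing in Lemma 1 is a counting form of the conical contraction of Quillen [17]. A similar alternating sum over nested subobjects appears in Reineke's work on semistable representations [19].

## 3. SIMULTANEOUS CUTSET BOUNDS

### 3.1. Bound LBA

A *link* is an artificial edge of cost $s_{ij}$ joining two distinct vertices $i,j\in V_R$. A family $X$ of links is *admissible* if it is a parity correction and satisfies (1) for every $S\subseteq V_R-\{1\}$. We define LBA as $C_T$ plus the least cost of an admissible family.

Replacing each link of an admissible family by a shortest path gives a family of edges of $G$, which we call its *expansion*. The expansion has the same cost, is a parity correction, and satisfies (1) for every $S\subseteq V-\{1\}$. In particular, when $V_R=V$, LBA can equally be defined with copies of the edges of $G$ in place of links.

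The last part of the following proof adapts the exchange arguments of [4].

**Theorem 1.** For every instance, $\max\{\mathrm{LB2},\mathrm{LP}\}\le\mathrm{LBA}\le\mathrm{OPT}$.

*Proof.* Take an optimal solution. Replace each stretch between two consecutive services, or between the depot and a first or last service, by a link, omitting it if its endpoints coincide. The routes become closed trails, and the cost does not increase. At least $k(S)$ of these trails visit $S$, so the links form an admissible family. Hence $\mathrm{LBA}\le\mathrm{OPT}$.

Now let $X$ be the expansion of a cheapest admissible family. It is feasible for the linear program, so $\mathrm{LP}\le\mathrm{LBA}$.

Fix $j$ in (2). For $p<j$, the cutset of each $W\in\mathcal W_p$ contains at least $r(W)$ edges of $X$, and these edges have both endpoints in $U_j$. It therefore suffices to show, for $W\in\mathcal W_j$, that the edges of $X$ meeting $W$ cost at least $\mu(W)$. Write $r=r(W)$.

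(a) *Constructing a plan.* Let $S\subseteq W$, and let $t$ be the number of required edges that meet $W$ but not $S$. Then $k(S)\ge k(W)-t$ and, counting endpoints,

$$\sum_{i\in W-S}d(i)=2t-|\delta_R(W)|+|\delta_R(S)|.$$

Together with (1), this gives

$$|\delta_X(S)|+\sum_{i\in W-S}d(i)\ \ge\ r.$$

Contract $V-W$ to one vertex. By the max-flow min-cut theorem, $X$ contains $r$ edge-disjoint paths from this vertex to $W$, at most $d(i)$ of which end at $i$. Assign an exit to each path.

At every $i\in W$, the degree of the unused edges of $X$ has the parity of the number of unused copies. The unused edges contain edge-disjoint paths that pair up their odd-degree vertices. Each of these paths gives a pair, or one more exit if it ends at the contracted vertex. The remaining copies are paired within their own vertices. This plan has at least $r$ exits and costs no more than the edges of $X$ meeting $W$.

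(b) *Reducing the plan.* Call a pair *long* if it involves two distinct vertices. Suppose that one copy of $i$ is in a long pair, and that another is an exit or is in a long pair. Pair these two copies together. In the first case, the released partner becomes an exit. In the second case, the two released partners become a pair. By the triangle inequality, the cost does not increase. The number of exits is unchanged, and the number of long pairs decreases.

When this is no longer possible, a vertex involved in a long pair has exactly one such copy and no exits, so its degree is odd. The exits can be grouped into *couples*, formed by two copies of one vertex, and single exits at distinct odd vertices.

While there is a couple and there are at least $r+2$ exits, turn a couple into a pair. If no couple remains, the plan is reduced. Otherwise $r>0$, so the numbers $r$, $|\delta_R(W)|$, and $o(W)$ have the same parity as the number of exits. Hence there are exactly $r$ exits.

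Suppose that a couple lies at a far vertex $v$. Then some copy of a near vertex $i$ is not an exit. Let it be paired with a copy of $i'$, where possibly $i'=i$. Turn these two copies into exits and the couple into a pair. The cost changes by

$$m(i)+m(i')-s_{ii'}-2m(v)\le 2m(i)-2m(v)\le0.$$

This creates either a couple at a near vertex or two single exits at odd vertices. After all the far couples have been removed in this way, the plan is reduced. ■

### 3.2. Bound LBW

We define LBW as $C_T$ plus the least cost of a parity correction, made of copies of edges of $G$, that satisfies (1) for all $S\in\mathcal W$. Taking expansions shows that $\mathrm{LBW}\le\mathrm{LBA}$.

**Theorem 2.** For every instance, $\mathrm{LB2}-C_T\ge\frac12(\mathrm{LBW}-C_T)$.

*Proof.* Let $\tau$ be the least cost of a parity correction, and let $R=\sum_{W\in\mathcal W}r(W)\bar c(W)$. Take a correction of cost $\tau$. If it violates (1) for some $W\in\mathcal W$, the shortage is even and at most $r(W)$. Add that many copies of a cheapest edge leaving $W$. This proves that $\mathrm{LBW}-C_T\le\tau+R$.

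For $j=0$, the shortest paths corresponding to the pairs and exits form a parity correction, so $\mathrm{LB2}-C_T\ge\tau$. Each exit of $W$ costs at least $\bar c(W)$, so the last value of $j$ gives $\mathrm{LB2}-C_T\ge R$. ■

We show in Section 5 that the constant $\frac12$ is the best possible.

## 4. DYNAMIC PROGRAMMING OVER SUCCESSIVE CUTSETS

Suppose that an admissible family contains more than $2K_0$ copies of a link. Then two of them can be deleted, because every cutset containing the link remains even and keeps at least $2K_0-1$, hence $2K_0$, edges.

We therefore fix a set $\Lambda$ with $2K_0$ distinguishable copies of each link, and we consider only subsets of $\Lambda$. Since $K_0\le|E_R|$, the size of $\Lambda$ is polynomial in $N$. Associate a variable $z_e$ with each $e\in\Lambda$, write $z(X)=\prod_{e\in X}z_e$, and put

$$\Phi(z)=\sum_{X\subseteq\Lambda\text{ admissible}}z(X).$$

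Our aim is to evaluate this polynomial.

### 4.1. Chains of Violated Sets

Let $X$ be a parity correction. A set $S\subseteq V_R-\{1\}$ is *violated* if it fails (1). A *chain* is a family of violated sets, possibly empty, that is totally ordered by inclusion.

**Lemma 1.** The sum of $(-1)^{|\mathcal C|}$ over all the chains $\mathcal C$ of a parity correction $X$ equals 1 if $X$ is admissible, and 0 otherwise.

*Proof.* Since the cutsets of $G_R+X$ are even, $S$ is violated if and only if

$$f(S):=|\delta_R(S)|+|\delta_X(S)|-2q(S)/Q<0.$$

Let $w_i$ be the load of the edges incident with $i$, loops counting twice. Then

$$f(S)=\sum_{e\in\delta_R(S)}(1-q_e/Q)+|\delta_X(S)|-\sum_{i\in S}w_i/Q.$$

As $q_e\le Q$, this is a cut function with nonnegative weights minus an additive function. Hence $f$ is submodular.

If $X$ is admissible, only the empty chain exists. Otherwise, let $S^*$ minimize $f$ over the subsets of $V_R-\{1\}$. Then $S^*$ is violated. For every violated set $Y$, the set $Y\cup S^*$ is also violated, because

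$$f(Y\cup S^*)\le f(Y)+f(S^*)-f(Y\cap S^*)\le f(Y).$$

Given a chain, let $Y$ be its largest member that does not contain $S^*$, or let $Y=\emptyset$ if there is none. Every member of the chain either is contained in $Y$ or contains $Y\cup S^*$. Insert $Y\cup S^*$ if it is absent, and delete it if it is present. The result is a chain with the same $Y$, so repeating the operation restores the original chain. Thus the chains are arranged in pairs of opposite signs. ■

### 4.2. The Matching between Two Cutsets

For $T\subseteq A\subseteq V_R$, let $P(A,T)$ be the sum of $z(Y)$ over all the sets $Y\subseteq\Lambda$ whose links have both endpoints in $A$ and whose set of odd-degree vertices is $T$.

**Lemma 2.** In a finite field of characteristic 2, $P(A,T)$ can be evaluated with one determinant of order at most $2|\Lambda|+|V_R|$ and one square root.

*Proof.* For each $e=(i,j)\in\Lambda$ inside $A$, create nodes $e_i$ and $e_j$, joined by an edge of weight $z_e$. For each $i\in T$, create one further node. Join all the nodes belonging to the same vertex $i$ by edges of weight 1.

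The number of nodes $e_i$ at $i$ is even. Hence a set $Y$ of edges $e_ie_j$ can be completed to a perfect matching, using edges within the groups, exactly when its set of odd-degree vertices is $T$. The number of completions is then odd, because a complete graph on $2p$ nodes has $1\cdot3\cdots(2p-1)$ perfect matchings.

In characteristic 2, therefore, $P(A,T)$ is the weighted sum of the perfect matchings of this graph. It is zero if the number of nodes is odd. Otherwise it is the Pfaffian of the weighted adjacency matrix, whose square is the determinant. Square roots are unique in such a field. ■

### 4.3. Computation of Bound LBA

A *state* is a pair $(S,B)$, with $S\subseteq V_R-\{1\}$ and $B\subseteq\delta_\Lambda(S)$, such that

$$|\delta_R(S)|+|B|\ \text{ is even and smaller than }\ 2q(S)/Q. \tag{3}$$

It records a violated set together with the links that cross its cutset. We add an initial state $(V_R,\emptyset)$ and a final state $(\emptyset,\emptyset)$.

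We say that $(S,B)$ *precedes* $(S',B')$ if $S'\subsetneq S$ and $B$ and $B'$ contain the same members of $\delta_\Lambda(S)\cap\delta_\Lambda(S')$. For such a pair, let $T$ be the set of vertices $i\in S-S'$ for which $d(i)$ plus the degree of $i$ in $B\cup B'$ is odd.

**PROCEDURE Chains**

*Init.* List the states in nonincreasing order of $|S|$, and set $F(V_R,\emptyset)=-1$.

*Iteration.* For each further state $(S',B')$, compute

$$F(S',B')=-\sum_{(S,B)\text{ preceding }(S',B')}F(S,B)\;z(B'-B)\;P(S-S',T).$$

**Lemma 3.** $F(\emptyset,\emptyset)=\Phi(z)$.

*Proof.* Expand the recursion. A term is given by a sequence of states

$$(V_R,\emptyset)=(S_0,B_0),\ (S_1,B_1),\ \ldots,\ (S_{j+1},B_{j+1})=(\emptyset,\emptyset),$$

each preceding the next, and by one set $Y_p$ counted in the factor $P$ of each region $A_p=S_p-S_{p+1}$. Its value is

$$(-1)^j\prod_{p=0}^{j}z(B_{p+1}-B_p)\,z(Y_p).$$

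Let $X$ be the union of all the sets $B_p$ and $Y_p$. A link between $A_g$ and $A_h$, with $g<h$, crosses the cutsets of exactly $S_{g+1},\ldots,S_h$. By the definition of precedence, it belongs to all of $B_{g+1},\ldots,B_h$ or to none. In the former case its variable occurs once, in $z(B_{g+1}-B_g)$. Thus the term equals $(-1)^jz(X)$, and $B_p=\delta_X(S_p)$ for every $p$.

The degree in $X$ of a vertex of $A_p$ is its degree in $Y_p$ plus its degree in $B_p\cup B_{p+1}$. By the choice of $T$, $X$ is a parity correction. By (3), the sets $S_1,\ldots,S_j$ form a chain of $X$.

Conversely, a parity correction $X\subseteq\Lambda$ and one of its chains determine exactly one term: take $B_p=\delta_X(S_p)$, and let $Y_p$ be the part of $X$ inside $A_p$. The result now follows from Lemma 1. ■

For the planar case we use the following result of Fisher [8] and Kasteleyn [12]. Given a planar graph with rational edge weights, the sum over its even subgraphs of the product of their weights can be computed in polynomial time.

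**Theorem 3.** Let $t$ be a positive integer and let $0<\varepsilon<1$.

(a) LBA can be computed, with probability of error at most $2^{-t}$, in time $t\,4^{\kappa}N^{O(K_0)}C^{O(1)}$.

(b) In time $t\,4^{\kappa}N^{O(K_0)}\varepsilon^{-O(1)}$, one can compute a number that, with probability at least $1-2^{-t}$, lies between $C_T+(1-\varepsilon)(\mathrm{LBA}-C_T)$ and LBA.

(c) If $G$ is planar and $V_R=V$, LBA can be computed deterministically in time $4^{\kappa}N^{O(K_0)}C^{O(1)}$.

*Proof.* By (3), each state satisfies $|\delta_R(S)|+|B|\le2K_0-2$. A set $S\subseteq V_R-\{1\}$ is determined by $\delta_R(S)$ and by the side on which one chosen vertex of each component of $G_R$ lies. Hence there are at most

$$2+2^{\kappa-1}(|E_R|+|\Lambda|+1)^{2K_0-2}$$

states, and they can be listed by trying these choices. One run of the procedure thus needs $4^{\kappa}N^{O(K_0)}$ evaluations of $P$. Let $Z=\mathrm{LBA}-C_T$.

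(a) Let $s_e$ be the cost of link $e$, and let $D=\sum_{e\in\Lambda}s_e$. Take the smallest field of characteristic 2 with more than $\max\{D,2|\Lambda|\}$ elements. Choose the values $\xi_e$ independently and uniformly in this field, and substitute $z_e=\xi_ey^{s_e}$. Then $\Phi$ becomes a polynomial in $y$ of degree at most $D$. By Lemmas 2 and 3, we can evaluate it at $D+1$ points and interpolate.

The coefficients of degree less than $Z$ vanish. The coefficient of $y^Z$ is the sum of $\prod_{e\in X}\xi_e$ over the cheapest admissible sets $X$. As a polynomial in the $\xi_e$, it is nonzero and has degree at most $|\Lambda|$. A nonzero polynomial vanishes at a random point with probability at most its degree divided by the size of the field [20], which here is at most $\frac12$. We repeat the computation $t$ times and take the smallest degree found with a nonzero coefficient.

(b) The method of (a) minimizes any nonnegative integer link costs over the admissible subsets of $\Lambda$. For each positive link cost $\beta$, put $\theta=\varepsilon\beta/|\Lambda|$, and let $Z_\beta$ be the minimum for the costs

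$$\big\lfloor\min\{s_e,|\Lambda|\beta\}/\theta\big\rfloor.$$

These costs are at most $|\Lambda|^2/\varepsilon$, and $\theta Z_\beta\le Z$ for every $\beta$.

If $Z>0$, let $\beta$ be the largest link cost in a cheapest admissible set, so that $\beta\le Z\le|\Lambda|\beta$. After the truncation at $|\Lambda|\beta$, every admissible set still costs at least $Z$. Rounding loses at most $|\Lambda|\theta\le\varepsilon Z$. Hence $\theta Z_\beta\ge(1-\varepsilon)Z$ for this $\beta$.

We return $C_T$ plus the largest value of $\theta Z_\beta$, or $C_T$ if no link has positive cost. Making $t+O(\log N)$ repetitions for each $\beta$ gives the stated probability.

(c) Let $\Lambda$ consist instead of $2K_0$ copies of each edge of $G$ other than a loop, with costs $c_e$. The minimum is still $Z$, and Lemmas 1 and 3 hold unchanged. Work over the rationals with $z_e=y^{c_e}$, for $y=1,\ldots,D+1$, where $D$ is again the total cost of $\Lambda$.

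To evaluate $P(A,T)$, find one set $J$ counted in it by solving the parity equations modulo 2. If there is none, $P(A,T)=0$. Otherwise, the sets counted are the symmetric differences of $J$ with the even subgraphs of a planar graph. So $P(A,T)$ is $z(J)$ times the Fisher–Kasteleyn sum, with weights $1/z_e$ on $J$ and $z_e$ elsewhere.

All the numbers have length polynomial in $N$ and $C$. After interpolation, the coefficient of $y^p$ is the number of admissible sets of cost $p$, and the first nonzero coefficient gives $Z$. ■

Note that the loads are used only to test (3), so they may be arbitrarily large binary numbers. For $K_0=1$, part (a) gives the undirected result of [10] with a larger exponential base.

## 5. COMPLEXITY RESULTS

In this section we construct instances on which LBW, LBA, and OPT coincide. Our negative results therefore apply to every valid lower bound, however it is obtained.

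### 5.1. Layered Instances

A *layered graph* is a connected graph $\Gamma$ with two distinct terminals $a,b$ and with a level in $\{1,\ldots,h+1\}$ for each vertex. The terminals have the same level, and each edge joins equal or consecutive levels. The edges between levels $i$ and $i+1$ form *gap* $i$, which must be nonempty for $i=1,\ldots,h$.

For a simple $a$–$b$ path $\Pi$, let $n_i(\Pi)$ be the number of its edges in gap $i$. This number is even. For an even integer $r\ge2$, put

$$\mathrm{val}(\Gamma,r)=\min_\Pi\Big\{|\Pi|+\sum_{i=1}^h\max\{0,r-n_i(\Pi)\}\Big\}.$$

Let $K=r/2+1$ and $M=|E(\Gamma)|+hr$. We build a CARP instance in which the edges of $\Gamma$ are nonrequired and have cost 1. Add vertices $u_0,\ldots,u_{h+1}$, where $u_i$ has level $i$ and $u_0$ is the depot. Add the following edges, all of cost $M$:

* $2K$ required edges $(u_0,u_1)$, and two required edges $(u_i,u_{i+1})$ for each $i=1,\ldots,h$;
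* for each vertex $v$ of $\Gamma$, of level $i$, $2K$ required edges $(v,u_i)$ and one nonrequired edge $(v,u_{i-1})$;
* one required edge $(a,b)$.

Let $Q-1$ be the number of required edges defined so far, and add $(K-1)Q+1$ required loops of cost $M$ at $u_{h+1}$. Every required edge has load 1 and servicing cost $M$. Thus $Q_T=KQ$, $K_0=K$, $V_R=V$, and $\kappa=1$. The only odd vertices of $G_R$ are $a$ and $b$.

**Lemma 4.** In this instance, $\mathrm{LBW}=\mathrm{LBA}=\mathrm{OPT}=C_T+\mathrm{val}(\Gamma,r)$.

*Proof.* The set $U_i$ consists of the vertices of level at most $i$, and its complement $W_i$ is connected for $0\le i\le h$. For $1\le i\le h$ we have $k(W_i)=K$ and $|\delta_R(W_i)|=2$, so (1) requires $r$ artificial edges.

Consider a parity correction satisfying these conditions. If it uses an edge outside $\Gamma$, it costs at least $M\ge\mathrm{val}(\Gamma,r)$. Otherwise it contains an $a$–$b$ path $\Pi$ of $\Gamma$ and at least $r-n_i(\Pi)$ further edges in gap $i$. Hence $\mathrm{LBW}\ge C_T+\mathrm{val}(\Gamma,r)$.

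Conversely, add to $G_R$ a minimizing path $\Pi$ and $\max\{0,r-n_i(\Pi)\}$ copies of one edge of each gap $i$. The resulting graph is connected and even.

Every cutset separating $u_0$ from $u_{h+1}$ has at least $2K$ edges. This is clear if the cutset separates a vertex of level $i$ from $u_i$. Otherwise it contains all the edges between two consecutive levels, and there are at least $2K$ of these.

By Menger's theorem, there are $2K$ edge-disjoint paths from $u_0$ to $u_{h+1}$. Join them in pairs to obtain $K$ closed trails. The remaining edges other than loops form an even graph, and by connectivity they can be spliced into these trails. Each trail then has fewer than $Q$ required edges and visits $u_{h+1}$. The loops can therefore be distributed so that each vehicle has load $Q$. Hence $\mathrm{OPT}\le C_T+\mathrm{val}(\Gamma,r)$, and $\mathrm{LBW}\le\mathrm{LBA}\le\mathrm{OPT}$ completes the proof. ■

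**Example.** Let $h=r=2$, so that $K_0=2$. Let $\Gamma$ consist of two $a$–$b$ paths, with level sequences $2,1,2,1,2$ and $2,3,2,3,2$. Each path misses one gap, so $\mathrm{LBA}=\mathrm{OPT}=C_T+6$.

The three terms in the maximum in (2) are 4, 2, and 4, so $\mathrm{LB2}=C_T+4$. Giving the value $\frac12$ to the eight edges of $\Gamma$ satisfies all the constraints of the linear program, so $\mathrm{LP}\le C_T+4$.

### 5.2. The Number of Vehicles

The randomized Exponential Time Hypothesis states that 3-SAT with $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$. Chen et al. [6] showed that such an algorithm would follow from one that decides, in time $g(p)h^{o(p)}$ with $g$ computable, whether a graph with $h$ vertices has a dominating set of size at most $p$; see also [7, Chapter 14]. The reductions are deterministic, so the implication also holds for randomized algorithms.

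**Theorem 4.** Under the randomized Exponential Time Hypothesis, no bounded-error algorithm computes a number between LBW and OPT in time $g(K_0)N^{o(K_0)}$, for any computable $g$. This holds even for instances with $\kappa=1$, unit loads on the required edges, and polynomially bounded costs.

*Proof.* Take a graph with vertices $1,\ldots,h$ and an integer $1\le p\le h$. Let $\Gamma$ consist of $p$ stages in series, whose endpoints have level 1. Each stage has $h$ parallel branches, one for each vertex $v$.

The branch of $v$ is a path that goes up to level $h+1$ and returns. It crosses gap $i$ four times if $i$ equals or is adjacent to $v$, and twice otherwise. It is completed to length $4h$ with edges inside level 1.

Let $r=2p+2$, so that $K_0=p+2$. An $a$–$b$ path chooses $p$ vertices, possibly with repetitions, and has length $4hp$. It crosses gap $i$ at least $r$ times exactly when $i$ is dominated by the chosen vertices. Hence $\mathrm{val}(\Gamma,r)=4hp$ if and only if there is a dominating set of size at most $p$. The instance has size and costs polynomial in $h$, and Lemma 4 applies. ■

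### 5.3. Optimality of Bound LB2

We use the following consequence of the PCP theorem [2] and the parallel repetition theorem [18]. An instance of *Label Cover* consists of a bipartite graph without isolated vertices, with edge set $H$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$, where $u$ is the left endpoint. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. For every $\eta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish between two cases: some labeling satisfies all the edges, or no labeling satisfies more than $\eta|H|$ edges.

The next lemma combines the set system of Lund and Yannakakis [14] with a recursive substitution in the spirit of Halperin and Krauthgamer [11].

**Lemma 5.** Fix $0<\varepsilon<1$. Consider connected graphs with terminals $a,b$ whose edges are colored with $h$ colors, all of which occur, and in which every simple $a$–$b$ path has exactly $h$ edges. It is NP-hard to distinguish between the following cases:

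(i) some $a$–$b$ path contains all the colors;

(ii) every $a$–$b$ path contains at most $\varepsilon h$ colors.

*Proof.* Let $\nu=\lceil2/\varepsilon\rceil$, and take a Label Cover instance with $\eta=1/(2\nu^2)$. The initial colors are the $h_1=|H|2^{|\Sigma|}$ pairs $(e,x)$ with $e\in H$ and $x\in\{0,1\}^\Sigma$. With a vertex and a label $\alpha$ we associate a set of colors $(e,x)$, where $e$ is incident with that vertex. For a left vertex we take those with $x_{\pi_e(\alpha)}=1$, and for a right vertex those with $x_\alpha=0$.

The graph $\Gamma_1$ has one stage for each vertex, and the stages are placed in series. A stage has one parallel branch for each label. This branch is a path with one edge of each associated color. Every color occurs. The $a$–$b$ paths correspond to the labelings, and each has $h_1$ edges. A labeling that satisfies all the edges gives a path containing all the colors.

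Suppose instead that no labeling satisfies more than $\eta|H|$ edges, and consider at most $\nu$ labelings. There are at most $\nu^2$ ways to combine the left part of one with the right part of another or of itself. So at least half of the edges are satisfied by no combination.

For such an edge $e$, the images under $\pi_e$ of the left labels are disjoint from the right labels. The color $(e,x)$ is missed whenever $x$ is 0 on the former and 1 on the latter. Therefore:

$$\text{any }\nu\text{ or fewer paths of }\Gamma_1\text{ together miss a fraction at least }\gamma=\tfrac12\,4^{-\nu}\text{ of the colors.} \tag{4}$$

Obtain $\Gamma_{j+1}$ from $\Gamma_j$ by replacing each edge of color $c$ with a copy of $\Gamma_1$, in which color $c'$ is renamed $(c,c')$. Choose a constant $p$ with $(1-\gamma)^p\le\varepsilon/2$. The graph $\Gamma_p$ has polynomial size and $h=h_1^p$ colors, and all its $a$–$b$ paths have $h$ edges. A satisfying labeling, used in every copy, gives (i).

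In the other case, fix a path of $\Gamma_p$. It induces a path in each $\Gamma_j$. Choose a color $(c_1,\ldots,c_p)$ uniformly at random. Let $Y_j$ be the number of edges of color $(c_1,\ldots,c_j)$ in the induced path of $\Gamma_j$, and let $Y_0=1$.

Each of these edges is replaced by a path with $h_1$ edges, and $c_{j+1}$ has $h_1$ possible values. Hence $(Y_j)$ is a nonnegative martingale, and the probability that it ever exceeds $\nu$ is at most $1/\nu$. By (4), whenever $1\le Y_j\le\nu$, the conditional probability that $Y_{j+1}=0$ is at least $\gamma$. Once it reaches zero, the sequence stays there. Thus

$$\Pr(Y_p>0)\le1/\nu+(1-\gamma)^p\le\varepsilon,$$

which is (ii). ■

**Theorem 5.** Let $\alpha>\frac12$ be a constant. Unless P = NP, no number LB computable in polynomial time satisfies, on every instance,

$$C_T+\alpha(\mathrm{LBW}-C_T)\ \le\ \mathrm{LB}\ \le\ \mathrm{OPT}.$$

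This holds even for instances with $\kappa=1$, unit loads on the required edges, and polynomially bounded costs, when $K_0$ is unrestricted.

*Proof.* Choose $\varepsilon>0$ such that $\alpha(2-2\varepsilon)>1+\varepsilon$. Take a graph from Lemma 5, give level 1 to all its vertices, and let $r=2h\lceil1/\varepsilon\rceil$.

Replace each edge of color $i$ by a path that goes up to level $i$, crosses gap $i$ exactly $r$ times, and returns to level 1. Complete this path to length $r+2h$ with edges inside level 1. In the resulting layered graph $\Gamma$, every $a$–$b$ path has length $h(r+2h)$.

In case (i), some path crosses each gap at least $r$ times, so $\mathrm{val}(\Gamma,r)\le(1+\varepsilon)hr$.

In case (ii), every path misses at least $(1-\varepsilon)h$ colors, and it crosses the gap of a missing color at most $2h\le\varepsilon r$ times. Hence

$$\mathrm{val}(\Gamma,r)\ge hr+(1-\varepsilon)^2hr\ge(2-2\varepsilon)hr.$$

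By Lemma 4, $\mathrm{LB}-C_T$ would be at most $(1+\varepsilon)hr$ in case (i) and greater than this number in case (ii). It would thus distinguish the two cases in polynomial time. ■

Theorems 2 and 5 show that, unless P = NP, LB2 has the best constant guarantee with respect to the deadheading part of LBW among all polynomial-time lower bounds. They do not determine the corresponding ratio for the total cost.

We have not implemented the procedure of Section 4, and we do not claim that it is competitive in practice. Its randomized version may, with the small probability stated, return a value above LBA, so only the deterministic version certifies the bound. We leave open whether, for fixed $K_0$ and $\kappa$, LBA can be computed exactly in deterministic polynomial time on arbitrary graphs with costs given in binary.
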